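# Universality and Hardness of Diffusion Models on Convex Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained diffusion models replace Gaussian noise with a process that never leaves the domain of the data, either a reflected Brownian motion or a log-barrier Langevin dynamics. Convexity makes the invariant distribution of these processes tractable, and one might expect it to do the same for their scores. We show that it does not, because Brownian motion reflected in a convex polytope can compute. First, we characterise the marginals of Neumann heat kernels of convex bodies: up to weak limits, they are exactly the contractions of Gaussian measures. Second, under a standard cryptographic assumption, we construct polytopes in $\mathbb R^d$ on which every polynomial-size network has score matching error at least $d^{1-\varepsilon}$, for both noising processes. The zero network has error $O(d\log d)$. The polytope is a cube with a negligible part removed, and the data is a truncated Gaussian, which an unconstrained model fits with an affine score. Finally, approximating the transition probabilities of the reflected process within a factor $\exp(d^{1-\varepsilon})$ is NP-hard.

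## 1 Introduction

A diffusion model corrupts data with a noising process and generates samples by reversing it (Song et al., 2021). The reversal requires the *score*, the gradient of the logarithmic density of the noised data, which is approximated by a neural network. Fishman et al. (2023) extended this construction to domains defined by inequalities, using (i) the reflected Brownian motion and (ii) the Langevin dynamics of the log-barrier metric. Lou and Ermon (2023) developed the reflected model on the hypercube, where the transition density is explicit.

These methods rest on the premise that constrained noise, like Gaussian noise, turns simple data into distributions with simple scores. However, little is known about this premise beyond product domains. In the experiments of Fishman et al. (2023), an unconstrained model outperforms both constrained ones in dimension ten. This raises the question of whether better networks and training can always close the gap. Convex domains are the natural place to expect a positive answer. There, the reflected process is a contraction and the uniform distribution can be sampled in polynomial time (Dyer et al., 1991; Bubeck et al., 2018).

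In this work, we answer the question negatively. We show that the facets of a polytope can be arranged to act on the reflected Brownian motion one at a time, in any prescribed order, and that one facet can evaluate one neuron. This has three consequences.

1. **Universality** (Theorem 3.4). The limits of marginals of reflected Brownian motions in convex bodies, started from a point and observed at time one, are exactly the limits of 1-Lipschitz images of standard Gaussians.
2. **Hardness of the score** (Theorem 3.6). The noising process can draw a random seed, evaluate a pseudorandom generator on it and erase the seed. As a result, no polynomial-size network approximates the constrained score of a truncated Gaussian. This holds for both models, whatever the training algorithm and the amount of data.
3. **Hardness of transition probabilities** (Theorem 3.8). The probability that the reflected process lies in a given box is NP-hard to approximate, even within a nearly exponential factor.

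Only the second result uses a cryptographic assumption.

## 2 Background

**Constrained noising processes.** Let $\mathcal M\subset\mathbb R^d$ be a convex body. The reflected Brownian motion solves the Skorokhod problem
$$\mathbf X_t=\mathbf X_0+\mathbf B_t-\mathbf k_t\in\mathcal M,$$
where $\mathbf k$ has bounded variation and moves only when $\mathbf X_t\in\partial\mathcal M$, along an outward normal. Its transition density is the Neumann heat kernel of $\mathcal M$.

If $\mathcal M$ is described by inequalities $\langle A_i,x\rangle\le b_i$, set $\phi(x)=-\sum_i\log(b_i-\langle A_i,x\rangle)$ and $\mathfrak g=\nabla^2\phi$. The log-barrier process is
$$\mathrm d\mathbf X_t=\tfrac12\operatorname{div}(\mathfrak g^{-1})(\mathbf X_t)\,\mathrm dt+\mathfrak g(\mathbf X_t)^{-1/2}\,\mathrm d\mathbf B_t .$$
It depends on the description of $\mathcal M$ and never reaches the boundary. Both processes are reversible with respect to the uniform distribution.

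**Score matching.** Let $p_t$ be the density of $\mathbf X_t$ when $\mathbf X_0\sim p_0$. The error of a score model $s$ is
$$\mathcal L(s)=\int_0^T\mathbb E\,\|s(t,\mathbf X_t)-\nabla\log p_t(\mathbf X_t)\|^2\,\mathrm dt .$$
The norm is Euclidean, except for the log-barrier process, where $\|v\|^2=v^\top\mathfrak g^{-1}v$. This is the weighting that appears in Girsanov's formula. It is invariant under dilations of the domain, with the corresponding change of time.

**Efficient models.** A sequence of score models is *efficient* if $s(t,x)$ is computed from the binary digits of $(t,x)$ by a Boolean circuit of size $d^{O(1)}$. We do not require the circuit to be easy to find. Networks with $d^{O(1)}$ units, ReLU or sine activations and weights at most $\exp(d^{O(1)})$ are within $e^{-d}$ of an efficient model on the sets we consider, so our lower bounds cover them.

**A1.** *There are maps $G:\{0,1\}^k\to\{0,1\}^{k+1}$, constructible in time $k^{O(1)}$, with two properties. Each output bit depends on a bounded number of input bits. Every family of circuits of size $k^{O(1)}$ distinguishes $G(\sigma)$, for uniform $\sigma$, from a uniform string with advantage $k^{-\omega(1)}$.*

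This is the existence of a pseudorandom generator in $\mathsf{NC}^0$. It follows from standard hardness assumptions on factoring, discrete logarithms or lattice problems (Applebaum et al., 2006).

Throughout, $c$ and $C$ denote positive constants whose values may change.

## 3 Noising Processes That Compute

In Section 3.1 we build the polytopes, and in Section 3.2 we determine which distributions they produce. Section 3.3 transfers the construction to the log-barrier process. Section 3.4 contains the hardness results.

### 3.1 Programming the reflected Brownian motion

**Programs.** A *program* of length $L$ in $\mathbb R^n$ is a map $\Pi=\Pi_L\circ\dots\circ\Pi_1$, where $\Pi_j$ is the Euclidean projection onto a half-space $\{\langle a_j,x\rangle\le b_j\}$ with $1\le|a_j|\le2$. To execute a program, we let the $j$-th half-space approach from far away, reach its position at a time $t_j$, and withdraw. A fixed polytope has no moving walls, so we add coordinates that act as a clock.

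**The clock.** A Brownian motion on the half-line started at $a$ has mean $\mu_a(t)=\mathbb E|a+\mathbf B_t|$, with $\mu_a'(t)=(2\pi t)^{-1/2}e^{-a^2/(2t)}$. The average of many independent copies follows this mean closely. Put $\kappa_j=e^{-3/(2t_j)}$ and
$$\psi_j(t)=\mu_2(t)-\mu_2(t_j)-\kappa_j\big(\mu_1(t)-\mu_1(t_j)\big).$$
Then
$$\psi_j'(t)=\mu_1'(t)\big(e^{-3/(2t)}-\kappa_j\big),\tag{1}$$
so $\psi_j$ decreases to zero at $t_j$ and increases afterwards. Crucially, $\psi_j$ is an *affine* function of the two means.

**The polytope.** Let $S\ge\max(S_0,n,L,|b_1|,\dots,|b_L|)$ be an integer, where $S_0$ is a large universal constant. Set
$$R=2S^2,\quad h=S^{-10},\quad M=S^{23},\quad D=2S^{56},\quad t_j=1+(2j-1)h,\quad t_*=1+2Lh .$$
For $y,z\in\mathbb R^D$ with coordinate averages $\bar y,\bar z$, let
$$\Gamma_j(y,z)=M\big[\bar z-\mu_2(t_j)-\kappa_j(\bar y-\mu_1(t_j))\big].$$
In dimension $d_0=n+2D$, consider the cube $\mathsf Q=[-R,R]^n\times[0,2R]^{2D}$, the point $o=(0,\mathbf 1,2\cdot\mathbf 1)$, and
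$$K=\{(x,y,z)\in\mathsf Q:\ \langle a_j,x\rangle\le b_j+\Gamma_j(y,z),\ 1\le j\le L\}.\tag{2}$$
Split the driving noise as $(\mathbf B^x,\mathbf B^c)\in\mathbb R^n\times\mathbb R^{2D}$. Let $\mathbf C^0$ be the reflected Brownian motion in $\mathbb R_+^{2D}$ started at $(\mathbf 1,2\cdot\mathbf 1)$ and driven by $\mathbf B^c$.

**Proposition 3.1.** *The polytope $K$ contains the ball $B(o,1)$, and $\operatorname{vol}K\ge(1-4e^{-D/200})\operatorname{vol}\mathsf Q$. Let $\mathbf X$ be the reflected Brownian motion in $K$, with $|\mathbf X_0-o|\le1/d_0$. With probability at least $1-e^{-S}$,*

*(a) $\big|\mathbf X_{t_*}-\big(\Pi(\mathbf B^x_1),\mathbf C^0_{t_*}\big)\big|\le1/S$;*

*(b) during $[t_*,3]$ the process touches only facets of the form $\{y_i=0\}$ or $\{z_i=0\}$.*

*The same holds if $\kappa_j$, $\mu_1(t_j)$ and $\mu_2(t_j)$ are rounded to accuracy $S^{-40}$ in (2).*

The proof is in Appendix B. It uses that $\nabla\Gamma_j$ is very small, so a collision with the $j$-th wall moves $x$ and barely disturbs the clock.

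**Neurons.** Consider the half-space $\{\epsilon\langle w,x\rangle\le x'\}$, where the coordinate $x'$ is initially zero. Projecting onto it writes approximately $\epsilon\langle w,x\rangle_+$ into $x'$ and changes $x$ by $O(\epsilon^2)$. Iterating gives the following lemma, proved in Appendix C.

**Lemma 3.2.** *For each depth $\Lambda$ there is an integer $C_\Lambda\ge1$ with the following property. Let $F$ be a composition of $\Lambda$ layers $v\mapsto(Wv+b)_+$, with $n$ units including the inputs. Suppose that $n$ and the absolute values of all weights and biases are at most $P$, where $P\ge2$, and put $\epsilon=P^{-C_\Lambda}$. There is an explicit program in $\mathbb R^n$, of length at most $5n$ and with $|b_j|\le1$, such that*
$$|\epsilon^{-\Lambda}\Pi(\xi,x')-(0,F(\xi))|\le\epsilon\qquad\text{for all }|\xi|\le P\text{ and all }x'.$$

### 3.2 Universality of reflected Brownian motion

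Lemma 3.2 shrinks the output by a polynomial factor. Longer programs avoid this loss.

**Lemma 3.3.** *Let $F:\mathbb R^{n_0}\to\mathbb R^k$ be 1-Lipschitz, $E\subset\mathbb R^{n_0}$ compact and $\eta>0$. For some $n$ there are a program $\Pi$ in $\mathbb R^n$ and an isometry $U$ of $\mathbb R^n$ such that $|U\Pi(\xi,x')-(F(\xi),0)|\le\eta$ for all $\xi\in E$ and all $x'$.*

**Theorem 3.4.** *For a probability measure $\pi$ on $\mathbb R^k$, the following are equivalent.*

*(a) $\pi$ is a weak limit of laws of the first $k$ coordinates of $\mathbf X_1$, where $\mathbf X$ is a reflected Brownian motion started from a point in a convex body of any dimension.*

*(b) $\pi$ is such a limit, with all the bodies being polytopes.*

*(c) $\pi$ is a weak limit of laws of $F(Z)$, where $Z$ is a standard Gaussian vector of any dimension and $F$ is 1-Lipschitz.*

Both proofs are in Appendix C. That (a) implies (c) is the familiar contraction property. The converse says that convexity imposes no further dimension-free restriction on the marginals.

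At equilibrium, the marginals are log-concave by Prékopa's theorem. At time one, they can instead concentrate on a circle, as $F(z)=(\cos z,\sin z)$ shows. If the time is also allowed to vary, Brownian scaling shows that they are dense in the set of all probability measures.

### 3.3 From reflection to the log-barrier

The next result shows that the log-barrier model contains the reflected one, at polynomial cost and at the level of scores.

**Proposition 3.5.** *Let $K$ be a polytope whose dimension and number of facets are at most an integer $\Theta$, with $B(0,1)\subset K\subset B(0,\Theta)$. Let $p_0$ be a $\mathrm C^2$ density supported in $B(0,1/2)$ such that*
$$\int\frac{|\nabla p_0|^4}{p_0^3}+\int\frac{(\Delta p_0)^2}{p_0}+\mathrm{KL}(p_0\,\|\,\mathrm{Unif}(K))\le\Theta .$$
*Let $1/\delta\ge\Theta$ be an integer and $\lambda=2\Theta/\delta^3$. Describe $(1+\delta)K$ by its facets together with $16\Theta^3/\delta^5$ copies of each redundant inequality $\pm x_i\le4\Theta/\delta$. Then $\lambda\mathfrak g^{-1}\succeq(1+\delta)^{-1}\mathrm{Id}$ on $K$, and*
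$$\int_0^3\!\!\int_K\big(|\tilde p_t-p_t|+|\nabla\tilde p_t-\nabla p_t|\big)\,\mathrm dx\,\mathrm dt\le C\Theta^3\delta^{1/4}.$$
*Here $\tilde p_t$ is the density of the log-barrier process at time $\lambda t$, and $p_t$ is that of the reflected Brownian motion in $K$ at time $t$. Both processes start from $p_0$.*

The proof, given in Appendix D, extends $p_t$ across $\partial K$ to an approximate solution of the log-barrier equation.

### 3.4 Hardness of the score

Our data is a Gaussian, cut off far in its tails so that it lies in the domain. Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. For $o\in\mathbb R^d$, let
$$p_0(x)\ \propto\ \mathrm N(x;o,d^{-6}\,\mathrm{Id})\prod_{i=1}^d\chi\big(d^2(x_i-o_i)\big)^4 .\tag{3}$$

**Theorem 3.6.** *Assume A1 and fix $\varepsilon>0$. For an infinite sequence of dimensions $d$, one can construct in time $d^{O(1)}$ a point $o$ and a polytope $\mathcal M$, with $B(o,1)\subset\mathcal M\subset B(o,d)$, such that the following hold for the data (3).*

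*(a) $\mathcal M$ has at most $3d$ facets. It lies in a cube and fills all but a fraction $\exp(-d^c)$ of it.*

*(b) For the unconstrained Ornstein–Uhlenbeck process, an explicit score that is affine in $x$ has $\mathcal L(s)\le e^{-d}$ for every $T$.*

*(c) For the reflected Brownian motion in $\mathcal M$ and $T\ge4$, every efficient model has $\mathcal L(s)\ge d^{1-\varepsilon}$ for all large $d$.*

*(d) There are a description of $\mathcal M$ by $d^{O(1)}$ inequalities and a time $T_0=d^{O(1)}$ such that the same lower bound holds for the log-barrier process when $T\ge T_0$.*

The proof is in Appendix E. The exponent is optimal up to $\varepsilon$, since entropy dissipation gives $\mathcal L(0)\le2\,\mathrm{KL}(p_0\|\mathrm{Unif}(\mathcal M))=O(d\log d)$ for both constrained processes.

A consequence is that nearly matching the error of any efficient model guarantees nothing about the samples.

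**Corollary 3.7.** *In cases (c) and (d), for every efficient $s$ there is an efficient $s'$ with $\mathcal L(s')\le(1+o(1))\mathcal L(s)$ and the following property. The backward process with score $s'$, started from the uniform distribution, ends at total variation distance $1-o(1)$ from $p_0$.*

**Transition probabilities.** The last result does not use A1.

**Theorem 3.8.** *Fix $\varepsilon>0$. Given a rational polytope $\mathcal M\subset\mathbb R^d$, a point $o\in\mathcal M$, a time $t$ and a box $E$, it is NP-hard to approximate $\mathbb P(\mathbf X_t\in E\mid\mathbf X_0=o)$ within a factor $\exp(d^{1-\varepsilon})$, where $\mathbf X$ is the reflected Brownian motion in $\mathcal M$.*

At $t=\infty$ this probability is a ratio of volumes of convex bodies. It can then be approximated to any inverse polynomial relative accuracy in randomised polynomial time (Dyer et al., 1991).

## 4 Related Work

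**Constrained diffusion models.** Existing theory treats time-reversal and score matching identities (Fishman et al., 2023; Lou and Ermon, 2023), statistical rates on the hypercube (Holk et al., 2026), and the behaviour of scores and probability flows at the boundary (Cont, 2026; Wang and Kanamori, 2026). We know of no earlier computational lower bound caused by the convex domain itself.

**Hardness of unconstrained scores.** Song (2024) and Chewi et al. (2025) prove cryptographic hardness of score estimation, and Gupta et al. (2024) do so for posterior sampling. Chen et al. (2022) realise local pseudorandom generators as ReLU images of Gaussians, and Chen et al. (2023) point out the consequence for scores. Montanari and Vu (2025) exhibit nearly optimal efficient drifts that fail to sample. Corollary 3.7 is a simple statement of the same kind.

In these works the hard instance is planted in the data distribution, and Lemma E.1 below is a robust version of that principle. In Theorem 3.6 the data is essentially Gaussian, and the hard instance is created by the noising process.

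**Geometry and computation.** Mechanical systems that compute go back to Fredkin and Toffoli (1982), and Tao (2017) proves a universality theorem for potential wells. Neither setting is convex. A point pushed by a moving convex set is the sweeping process of Moreau (1977). The interpolation of squared distances used for Lemma 3.3 is classical in work on the Kneser–Poulsen conjecture (Bezdek and Connelly, 2002). Deza et al. (2008) use repeated redundant inequalities to reshape the log-barrier.

**Comparison with de Dios Pont (2024).** The closest geometric precedent is the high-dimensional convex counterexample to the hot spots conjecture. It uses many auxiliary dimensions to produce a drift, and a strong drift to make a spatial coordinate behave like time. Our clock is indebted to that idea. That work designs one Neumann eigenfunction. Here a two-dimensional clock schedules an arbitrary sequence of facets, which yields both polynomial size and an exact characterisation.

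## 5 Discussion

Restricting the noise to a convex domain can make the score of a Gaussian intractable. Guarantees for constrained diffusion models that assume an accurate polynomial-size score therefore require more than convexity and simple data. Closeness in volume to a cube is not enough either.

These are worst-case results with large polynomial exponents, and they do not explain any particular experiment in dimension ten. They concern score matching: a drift that is not required to approximate the score can of course generate (3). Two questions remain open. The first is whether Theorem 3.6(d) holds without redundant inequalities. The second is whether the structured polytopes of applications, such as the Birkhoff polytope, have efficient scores for log-concave data.

---

# Supplementary to: Universality and Hardness of Diffusion Models on Convex Domains

Appendix A lists the known results we use. Appendix B analyses the polytope (2). Appendix C constructs the programs and proves universality. Appendix D treats the log-barrier process, and Appendix E proves the hardness results.

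## A Standard facts

Facts (F1) to (F4) concern the reflected Brownian motion in a convex body. Fact (F1) also holds in unbounded closed convex sets with nonempty interior.

**(F1)** The Skorokhod problem has a unique solution, and the distance between two solutions with the same noise is nonincreasing (Tanaka, 1979). In a polyhedron, $\mathbf k_t=\sum_iA_i\ell_i(t)$, where $\ell_i$ is continuous, nondecreasing, and increases only when the $i$-th inequality is tight.

**(F2)** The semigroup $\mathrm P_t$ is symmetric, with Dirichlet form $\frac12\int|\nabla f|^2$ on $H^1$ (Bass and Hsu, 1990). In particular $p_t=\mathrm P_tp_0$. By (F1), $|\nabla\mathrm P_tf|\le\mathrm P_t|\nabla f|$ for $f\in\mathrm C^1$.

**(F3)** The heat kernel satisfies $\int|\nabla_yp_t(x,y)|\,\mathrm dy\le\sqrt{d/t}$. This follows by integrating the Li–Yau inequality $|\nabla\log p_t|^2-2\partial_t\log p_t\le d/t$ against $p_t$ (Li and Yau, 1986). The version of Jiang (2015) covers nonsmooth convex bodies.

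**(F4)** The scheme $X_{j+1}=\operatorname{proj}_{\mathcal M}(X_j+m^{-1/2}Z_j)$, with independent standard Gaussian vectors $Z_j$, satisfies $X_m\to\mathbf X_1$ in law as $m\to\infty$ (Słomiński, 1994).

**(F5)** Let $V$ be a random vector taking finitely many values, with entropy $H(V)$, and let $Z$ be an independent standard Gaussian vector. Put $\operatorname{mmse}(\tau)=\mathbb E|V-\mathbb E[V\mid V+\sqrt\tau Z]|^2$. Then $\int_0^\infty\tau^{-2}\operatorname{mmse}(\tau)\,\mathrm d\tau=2H(V)$ (Guo et al., 2005).

## B Proof of Proposition 3.1

We have $|\nabla\Gamma_j|\le M\sqrt{2/D}=S^{-5}$. Rounding preserves this bound and changes $\Gamma_j$ on $\mathsf Q$ by $O(S^{-15})$, which is absorbed in the estimates below. The windows $I_j=(t_j-h,t_j+h)$ are disjoint and lie in $[1,2]$. By (1),
$$\psi_j\ge0,\qquad\psi_j(t_j)=0,\qquad M\psi_j(t)\ge cMh^2=cS^3\quad\text{for }t\notin I_j.\tag{4}$$

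**Geometry.** At $o$, the $j$-th inequality in (2) has slack at least $cS^3-S-1$, and its normal has norm at most $3$. Hence $B(o,1)\subset K$.

For a uniform point of $\mathsf Q$, Hoeffding's inequality gives $\bar y,\bar z\in[0.9R,1.1R]$ with probability at least $1-4e^{-D/200}$. Since $\kappa_j<1/2$, on this event $\Gamma_j\ge MR/4>2R\sqrt n+S$ for all $j$, so the point lies in $K$.

**A good event.** With probability at least $1-e^{-S}$, all of the following hold.

1. $|\mathbf B^x_t|\le S$ for $t\le3$, and $|\mathbf B^x_t-\mathbf B^x_r|\le S^{-3}$ for $r,t\in[1,t_*]$.
2. Every coordinate of $\mathbf C^0_t$ is at most $S^2$ for $t\le3$.
3. $|\Gamma_j(\mathbf C^0_t)-M\psi_j(t)|\le2S^{-4}$ for all $j$ and all $t\le3$.

The first two are Gaussian tail bounds, using $n\le S$ and $t_*-1\le2S^{-9}$.

For the third, fix $t$. The variable $\Gamma_j(\mathbf C^0_t)$ has mean $M\psi_j(t)$ and is distributed as a $\sqrt3S^{-5}$-Lipschitz function of a standard Gaussian vector. It therefore deviates by $S^{-4}$ with probability at most $2e^{-S^2/6}$. Apply this on a time grid of mesh $d_0^{-2}$. On each grid interval, each coordinate of $\mathbf C^0$ oscillates by at most $S/d_0$, except with probability $Ce^{-cS^2}$. Then $\Gamma_j(\mathbf C^0)$ and $M\psi_j$ both oscillate by at most $S^{-5}$. A union bound over $S^{O(1)}$ events proves the claim.

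From now on we work on this event.

**The clock is not disturbed.** Write $\mathbf X_t=(x_t,\mathbf C_t)$. Let $\ell_j$ be the process in (F1) attached to the $j$-th inequality of (2), and put $\ell=\sum_{j\le L}\ell_j$. Let $\zeta$ be the first time at which $|x_t|=R$, or $\ell(t)=6S^3$, or a coordinate of $\mathbf C_t$ equals $2R$.

Until time $\zeta\wedge3$,
$$x_t=x_0+\mathbf B^x_t-\sum_ja_j\ell_j(t),$$
and $\mathbf C$ solves the Skorokhod problem in the orthant with input $\mathbf C_0+\mathbf B^c+\sum_j\ell_j\nabla\Gamma_j$. The normal cone of the orthant is monotone, so
$$\tfrac12\,\mathrm d|\mathbf C-\mathbf C^0|^2\le S^{-5}|\mathbf C-\mathbf C^0|\,\mathrm d\ell.$$
Consequently
$$|\mathbf C_t-\mathbf C^0_t|\le d_0^{-1}+6S^{-2}\le7S^{-2}.\tag{5}$$
Thus $e_j(t)=\Gamma_j(\mathbf C_t)-M\psi_j(t)$ satisfies $|e_j(t)|\le S^{-3}$. Since $\langle a_j,x_t\rangle-b_j\le2R+S$, (4) shows that the $j$-th inequality can be tight only during $I_j$.

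**Each window performs one projection.** Let $r_j=t_j-h$, and set $r_{L+1}=t_*$. Apply the one-dimensional Skorokhod formula to the slack of the $j$-th inequality. For $t\in[r_j,r_{j+1}]$ with $t\le\zeta$, it gives
$$|a_j|^2\ell_j(t)=\sup_{r_j\le r\le t}\Big(\langle a_j,x_{r_j}+\mathbf B^x_r-\mathbf B^x_{r_j}\rangle-b_j-M\psi_j(r)-e_j(r)\Big)_+ .$$
By (4), the right side is at most $(\langle a_j,x_{r_j}\rangle-b_j)_++3S^{-3}$. Once $t\ge t_j$, it is at least $(\langle a_j,x_{r_j}\rangle-b_j)_+-3S^{-3}$. Hence $x_t$ stays within $4S^{-3}$ of the segment from $x_{r_j}$ to $\Pi_jx_{r_j}$, and it ends the window within $4S^{-3}$ of $\Pi_jx_{r_j}$.

Put $\xi_0=\mathbf B^x_1$ and $\xi_j=\Pi_j\xi_{j-1}$. Projections are 1-Lipschitz, so as long as $r_{j+1}\le\zeta$,
$$|x_{r_{j+1}}-\xi_j|\le d_0^{-1}+4jS^{-3}\le5S^{-2}.\tag{6}$$

**Conclusion.** Since $|\Pi_j0|\le S$, we have $|\xi_j|\le S+S^2$. Therefore, up to time $\zeta\wedge3$:

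- $|x_t|\le S^2+3S+1<R$;
- $\ell(t)\le L(2R+S+1)\le5S^3$;
- the coordinates of $\mathbf C_t$ are at most $S^2+1$.

By continuity, $\zeta>3$. Now (5) and (6) give (a), and (b) holds because $[t_*,3]$ meets no window. ∎

## C Programs and universality

Projecting onto $\{x_i\le0\}$ and then onto $\{-x_i\le0\}$ sets $x_i$ to zero. We call this *erasing* $x_i$.

### C.1 Proof of Lemma 3.2

Use one coordinate per unit. Let $x^l$ be the block of layer $l$, and put $\hat x^l=\epsilon^{-l}x^l$. First erase all coordinates except the input $x^0=\xi$. Then, layer by layer and unit by unit, project onto
$$\{\epsilon\langle W^l_i,x^{l-1}\rangle+\epsilon^lb^l_i\le x^l_i\}.$$
Finally, erase all coordinates except the output. The bounds on the length, normals and offsets hold for large $C_\Lambda$.

We have $x^l_i=0$ before its own projection. That projection therefore has exactly the effect
$$\hat x^l_i\leftarrow\frac{(\langle W^l_i,\hat x^{l-1}\rangle+b^l_i)_+}{1+\epsilon^2|W^l_i|^2},\qquad\text{followed by}\qquad\hat x^{l-1}\leftarrow\hat x^{l-1}-\epsilon^2\hat x^l_iW^l_i .$$

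Suppose $|\hat x^{l-1}|\le A$ when layer $l$ begins, with $A\ge1$. As long as $|\hat x^{l-1}|\le2A$, each new unit is at most $3AP^2$. The whole layer thus moves $\hat x^{l-1}$ by at most $3A\epsilon^2P^5\le A$, and each unit is within $6A\epsilon^2P^7$ of its exact value on the initial $\hat x^{l-1}$. Each exact layer is $P^2$-Lipschitz. By induction the output error is at most $\epsilon^2P^C$, with $C$ depending only on $\Lambda$. This is at most $\epsilon$ when $C_\Lambda\ge C$. ∎

### C.2 Proof of Lemma 3.3

The program begins by erasing $x'$. Both $F$ and $U\Pi$ are 1-Lipschitz, so it suffices to approximate $F$ arbitrarily well on a finite net $v_1,\dots,v_N$ of $E$. Multiplying $F$ by a factor close to one, we may assume that it strictly decreases all distances between these points.

**Step 1: lifting to a simplex.** Choose a unit vector $w$, an ordering of the points and numbers $c_i$ such that $\langle w,v_i\rangle<c_i<\langle w,v_{i+1}\rangle$. For $i=1,\dots,N-1$, project onto $\{\epsilon(\langle w,\xi\rangle-c_i)\le x'_i\}$.

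For small $\epsilon$, the image $u_j$ of $(v_j,0)$ has $x'_i>0$ when $i<j$, and $x'_i=0$ when $i\ge j$. Hence the $u_j$ are affinely independent. Each point has moved by $O(\epsilon)$, so
$$\Xi_{ij}:=|u_i-u_j|^2\ \ge\ \Xi^\star_{ij}:=|F(v_i)-F(v_j)|^2 .$$

**Step 2: shortening one edge.** Let $u_1,\dots,u_N$ be any affinely independent points. Let $\lambda_1,\dots,\lambda_N$ be their barycentric coordinates, extended to be constant in directions orthogonal to the affine hull.

For $i\ne j$ and small $\theta>0$, the half-space $\{\lambda_j-\theta\lambda_i\ge0\}$ contains every vertex except $u_i$. Projecting onto it moves $u_i$ by $\theta\nu/|\nu|^2$, where $\nu=\nabla\lambda_j-\theta\nabla\lambda_i$. For $l\ne i$ we have $\langle\nu,u_i-u_l\rangle=-\theta-\mathbb 1_{l=j}$, so $|u_i-u_l|^2$ changes by
$$-\frac{2\theta\,\mathbb 1_{l=j}+\theta^2}{|\nu|^2}.$$
Take $\theta=\gamma|\nabla\lambda_j|^2/2$. Then the squared length of the edge $ij$ decreases by $\gamma+O(\gamma^2)$, and all other squared lengths change by $O(\gamma^2)$. The constants are uniform when the matrix of squared distances ranges over a compact set of nondegenerate simplices.

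**Step 3: interpolation.** The Gram matrix of the vectors $u_j-u_1$ is linear in the squared distances, and nondegeneracy means that it is positive definite. So for $s<1$, the segment from $\Xi$ to $(1-s)\Xi+s\Xi^\star$ has a compact neighbourhood consisting of nondegenerate simplices.

Perform $m$ rounds. In each round, apply Step 2 to every edge, with $\gamma=s(\Xi_{ij}-\Xi^\star_{ij})/m$. The accumulated error is $O(1/m)$, so for large $m$ the configuration stays in that neighbourhood. It ends with squared distances $(1-s)\Xi+s\Xi^\star+O(1/m)$.

Taking $s$ close to one and then $m$ large makes these arbitrarily close to $\Xi^\star$. We may assume $n\ge k$. Configurations with equal distances are congruent, so by compactness the final configuration is arbitrarily close to an isometric copy of the points $(F(v_j),0)$. ∎

### C.3 Proof of Theorem 3.4

Clearly (b) implies (a).

In (F4), changing the Gaussian inputs from $Z$ to $Z'$ moves $X_m$ by at most $m^{-1/2}\sum_j|Z_j-Z'_j|\le|Z-Z'|$. Thus (a) implies (c).

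For (c) implies (b), it suffices to treat $\pi=\mathrm{Law}(F(Z))$. Apply Lemma 3.3 with $E$ a large ball and $\eta$ small, then Proposition 3.1 with $S$ large. Move $K$ and $o$ by the isometry $U\times\mathrm{Id}$. With probability close to one, the first $k$ coordinates at time $t_*$ are then within $\eta+1/S$ of a variable with law $\pi$. Dilating by $t_*^{-1/2}$ replaces $t_*$ with $1$, and this factor tends to one as $S\to\infty$. ∎

## D Proof of Proposition 3.5

**The metric.** Put $K^+=(1+\delta)K$, $a=\lambda\mathfrak g^{-1}$ and $|v|_a^2=v^\top av$. The redundant inequalities contribute to $a^{-1}$ the diagonal matrix with entries $(1+y_i^2)/(1-y_i^2)^2$, where $y_i=\delta x_i/(4\Theta)$. Points of $K$ are at distance at least $\delta$ from the facet hyperplanes of $K^+$. So on $K$ the facets contribute at most $\Theta/(\lambda\delta^2)=\delta/2$ in operator norm. Hence
$$a\preceq\mathrm{Id}\ \text{ on the interior of }K^+,\qquad a^{-1}\preceq(1+\delta)\,\mathrm{Id}\ \text{ on }K.$$

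The density $\tilde p$ satisfies
$$\int\varphi\,\partial_t\tilde p=-\tfrac12\int\langle\nabla\varphi,a\nabla\tilde p\rangle\tag{7}$$
for all $\varphi\in L^2(K^+)$ with $\int|\nabla\varphi|_a^2<\infty$. No boundary condition on $\varphi$ is needed. Indeed, $|\nabla\phi|_a$ is bounded, so the cutoffs $\chi(\phi/j)$ show that compactly supported functions are dense in this space.

Testing (7) with $\log(\tilde p+\gamma)$ and letting $\gamma\downarrow0$ gives
$$\int_0^\infty\!\!\int|\nabla\tilde p|_a^2/\tilde p\le2\,\mathrm{KL}(p_0\,\|\,\mathrm{Unif}(K^+))\le2(\Theta+1).\tag{8}$$

**Extending the reflected density.** We have $|\nabla p_t|\le\mathrm P_t|\nabla p_0|$ and $\partial_tp_t=\frac12\mathrm P_t\Delta p_0$. Hölder's inequality for $\mathrm P_t$ gives
$$\int_K|\nabla p_t|^4/p_t^3\le\Theta,\qquad\int_K(\partial_tp_t)^2/p_t\le\Theta .\tag{9}$$
For $\theta\in[1/2,1]$,
$$\frac{\mathrm d}{\mathrm d\theta}\int_{\theta K}p_t=\theta^{-1}\int_{\theta K}\operatorname{div}(xp_t)\le4\Theta^2 .$$
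So the shell $\Sigma^-=K\setminus(1+\delta)^{-1}K$ has $p_t$-mass at most $4\Theta^2\delta$.

Let $\|\cdot\|_K$ be the gauge of $K$, and write $d$ for its dimension. The map $\iota(x)=x/\|x\|_K^2$ fixes $\partial K$ and sends $\Sigma=K^+\setminus K$ onto $\Sigma^-$, up to null sets. On $\Sigma$, its derivative has norm at most $3\Theta$, and its Jacobian has absolute value $\|x\|_K^{-2d}\ge e^{-2}$.

Define $\hat p=p$ on $K$ and $\hat p=p\circ\iota$ on $\Sigma$. Then $\hat p_t\in H^1(K^+)$ and $\hat p_0=p_0$. By (9) and the Cauchy–Schwarz inequality,
$$\int_\Sigma\big(|\partial_t\hat p|+|\nabla\hat p|^2/\hat p\big)\le\beta:=C\Theta^4\sqrt\delta .$$
By (F2), for the test functions in (7),
$$\int\varphi\,\partial_t\hat p=-\tfrac12\int\langle\nabla\varphi,a(\nabla\hat p-\mathsf r)\rangle+\int_\Sigma\varphi\,\partial_t\hat p,\tag{10}$$
where $\mathsf r=(\mathrm{Id}-a^{-1})\nabla p$ on $K$ and $\mathsf r=\nabla\hat p$ on $\Sigma$. The preceding bounds give $\int|\mathsf r|_a^2/\hat p\le2\beta$.

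**Comparison.** For $\gamma>0$ let
$$\omega=\tilde p+\hat p+\gamma,\qquad\vartheta=(\tilde p-\hat p)/\omega\in[-1,1].$$
Then $\partial_t(\omega\vartheta^2)=(2\vartheta-\vartheta^2)\partial_t\tilde p-(2\vartheta+\vartheta^2)\partial_t\hat p$. Both coefficients are admissible test functions, since $\gamma>0$. Both densities are $\mathrm C^1$ in time with values in $L^2$, since $p_0$ lies in the domain of both generators. From (7) and (10),
$$\begin{aligned}\frac{\mathrm d}{\mathrm dt}\int\omega\vartheta^2&=-\int\omega|\nabla\vartheta|_a^2-\int(1+\vartheta)\langle\nabla\vartheta,a\mathsf r\rangle-\int_\Sigma(2\vartheta+\vartheta^2)\partial_t\hat p\\&\le-\tfrac12\int\omega|\nabla\vartheta|_a^2+7\beta .\end{aligned}$$
Since $\vartheta=0$ at time zero,
$$\sup_{t\le3}\int\omega\vartheta^2\le21\beta,\qquad\int_0^3\!\!\int\omega|\nabla\vartheta|_a^2\le42\beta .$$

On $K$ we have $\tilde p-p=\omega\vartheta$ and $\nabla(\tilde p-p)=\omega\nabla\vartheta+\vartheta\nabla\omega$. For small $\gamma$ we have $\int\omega\le10$, and (8) and (9) give $\int_0^3\int_K|\nabla\omega|^2/\omega\le C\Theta$. By the Cauchy–Schwarz inequality, the integral in the proposition is at most $C\sqrt{\beta\Theta}\le C\Theta^3\delta^{1/4}$. ∎

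## E Hardness

### E.1 Scores of pseudorandom strings

Let $N=k+1$ and $I=[1/N,N^2]$. For $\tau\in I$, let $r_\tau(u,y)$ be the density of $(G(\sigma)+\sqrt\tau Z,\,Y_\tau)$. Here $\sigma$ is uniform, $Z$ is standard Gaussian in $\mathbb R^N$, and $Y_\tau$ has an arbitrary density in dimension $k^{O(1)}$. These three variables are independent.

**Lemma E.1.** *Assume A1. Let $f_\tau\ge0$ be functions and $v_\tau$ be $\mathbb R^N$-valued fields that vanish where $f_\tau$ does. Suppose that*
$$\int_I\big(\|f_\tau-r_\tau\|_1+\|v_\tau-\nabla_ur_\tau\|_1\big)\,\mathrm d\tau\le N^{-5}.\tag{11}$$
*Then every efficient $\mathbb R^N$-valued model $s$ satisfies, as $k\to\infty$,*
$$\int_I\int|s-v_\tau/f_\tau|^2f_\tau\ \ge\ 2\log2-o(1).$$
*This remains true if $s$ is precomposed with affine changes of time and of the individual coordinates.*

*Proof.* Let $\mathrm{cl}$ be the projection onto the ball of radius $A=N^2$, and put $\bar s=\mathrm{cl}(s)$. For $b\in\{0,1\}^N$, define
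$$\mathcal J(b)=\int_I\mathbb E\,\big|\bar s(\tau,b+\sqrt\tau Z,Y_\tau)+Z/\sqrt\tau\big|^2\,\mathrm d\tau .$$

*Step 1: $\mathcal J$ is easy to compute.* The term $|Z|^2/\tau$ contributes a constant. The remaining terms are sub-Gaussian with polynomial parameter. By a union bound over $b$, there is a list of $N^{O(1)}$ samples $(\tau,Z,Y_\tau)$ whose empirical average gives $\mathcal J(b)$ within $1/N$ for every $b$.

For a fixed sample, each argument of $s$ takes at most two values as $b$ varies, and their digits can be hard-wired. So a polynomial-size circuit approximates the polynomially bounded function $\mathcal J$ within $2/N$. By A1,
$$\mathbb E\,\mathcal J(G(\sigma))=\mathbb E\,\mathcal J(U)+o(1),\qquad U\sim\mathrm{Unif}\{0,1\}^N.\tag{12}$$

*Step 2: $\mathcal J$ measures entropy.* Let $V\in\{0,1\}^N$ be random, and let $r^V_\tau$ be the density of $(V+\sqrt\tau Z,Y_\tau)$. Its score in $u$ is the conditional expectation of $-Z/\sqrt\tau$. Orthogonality therefore gives
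$$\mathbb E\,\mathcal J(V)=\int_I\int|\bar s-\nabla_u\log r^V_\tau|^2r^V_\tau+\int_I\tau^{-2}\operatorname{mmse}(\tau)\,\mathrm d\tau .$$
Estimating $V$ by a constant or by rounding shows that $\operatorname{mmse}(\tau)\le N\min(1/4,e^{-1/(8\tau)})$. So by (F5) the last integral is $2H(V)+o(1)$.

Apply this with $V=U$ and with $V=G(\sigma)$. Since $H(U)-H(G(\sigma))\ge\log2$, (12) yields
$$\int_I\int|\bar s-\nabla_u\log r_\tau|^2r_\tau\ \ge\ 2\log2-o(1).\tag{13}$$

*Step 3: stability.* By Jensen's inequality, $\int|\nabla_u\log r_\tau|^4r_\tau\le3N^2/\tau^2$. Since $|w-\mathrm{cl}(w)|\le|w|^2/A$, the squared $L^2$ distance between the score and its clipped version, integrated over $I$, is at most $3/N$. Hence (13) also holds with $\mathrm{cl}(\nabla_u\log r_\tau)$ in place of the score.

For fixed $|\bar s|\le A$, consider $\Psi(f,v)=f|\bar s-\mathrm{cl}(v/f)|^2$, extended by zero at $f=0$. It is $4A$-Lipschitz in $v$. It is $8A^2$-Lipschitz in $f$, because $\mathrm{cl}$ is constant along rays outside the ball. Using that $\mathrm{cl}$ is 1-Lipschitz, and then (11),
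$$\int_I\int|s-v_\tau/f_\tau|^2f_\tau\ \ge\ \int_I\int\Psi(f_\tau,v_\tau)\ \ge\ \int_I\int\Psi(r_\tau,\nabla_ur_\tau)-\frac8N\ \ge\ 2\log2-o(1).\qquad∎$$

### E.2 Proof of Theorem 3.6

**One block.** Let $P=N^{10}$. For $\xi\in\mathbb R^k$, the quantity $(P\xi_i)_+-(P\xi_i-1)_+$ equals $\sigma_i=\mathbb 1_{\xi_i>0}$ unless $\xi_i\in(0,1/P)$. Each bit of $G(\sigma)$ is a sum of boundedly many indicators of patterns of $\sigma$, and each indicator is one ReLU unit. This gives a network $F$ of depth three, with $O(k)$ units, such that $F(\xi)=G(\sigma)$ whenever no $\xi_i$ lies in $(0,1/P)$.

Apply Lemma 3.2 and put $\alpha=\epsilon^3$. Let $K$ be the rounded polytope (2) with $S=P/\alpha$. Its dimension $d_0$ is polynomial in $k$. Start the reflected Brownian motion from any distribution on $B(o,1/d_0)$.

We now measure space in units of $\alpha$ and time by $\tau=(t-t_*)/\alpha^2$. This leaves the score error unchanged, and $\tau\le N^2$ implies $t\le3$. Let $u$ denote the output coordinates, and put $\eta=N^{-9}$.

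By Proposition 3.1(a), with probability at least $1-\eta$ the state at $\tau=0$ is within $\eta$ of an *ideal state*. The ideal state has $u=G(\sigma)$, clock $\mathbf C^0_{t_*}/\alpha$, and zeros elsewhere. Here $\sigma$ is a function of $\mathbf B^x_1$, so it is uniform and independent of $\mathbf C^0$.

**Removing the facets.** Let $\Omega=\mathbb R^n\times\mathbb R_+^{2D}$. Its reflected heat kernel $\mathsf h_\tau$ is a Gaussian folded in the clock coordinates, so it satisfies the bound in (F3). Consider three densities at time $\tau$:

- $p_\tau$, for the process in $K$;
- $q_\tau$, for the process in $\Omega$ started from the same state at $\tau=0$;
- $r_\tau$, for the process in $\Omega$ started from the ideal state.

We extend $p_\tau$ and $\nabla p_\tau$ by zero outside $K$. The density $r_\tau$ has the form required in Lemma E.1.

Drive the first two processes with the same noise. They agree until the first time $\zeta$ at which a facet of $K$ not contained in $\partial\Omega$ is touched. By Proposition 3.1(b), $\mathbb P(\zeta\le N^2)\le e^{-S}$. Writing $p^K$ for the heat kernel of $K$, the strong Markov property gives
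$$p_\tau-q_\tau=\mathbb E\big[\mathbb 1_{\zeta<\tau}\big(p^K_{\tau-\zeta}(\mathbf X_\zeta,\cdot)-\mathsf h_{\tau-\zeta}(\mathbf X_\zeta,\cdot)\big)\big].$$
By (F3),
$$\int_I\big(\|p_\tau-q_\tau\|_1+\|\nabla p_\tau-\nabla q_\tau\|_1\big)\,\mathrm d\tau\le\big(2N^2+4N\sqrt{d_0}\big)e^{-S}.\tag{14}$$

Next, differentiate the Gaussian density in its mean, and note that folding does not increase $L^1$ norms. This gives
$$\begin{aligned}\|\mathsf h_\tau(w,\cdot)-\mathsf h_\tau(w',\cdot)\|_1&\le\min\big(2,\ |w-w'|/\sqrt\tau\big),\\ \|\nabla_u\mathsf h_\tau(w,\cdot)-\nabla_u\mathsf h_\tau(w',\cdot)\|_1&\le\min\big(2\sqrt{N/\tau},\ \sqrt{N+1}\,|w-w'|/\tau\big).\end{aligned}$$
Averaging over the actual and ideal states, and using $\tau\ge1/N$,
$$\int_I\big(\|q_\tau-r_\tau\|_1+\|\nabla_uq_\tau-\nabla_ur_\tau\|_1\big)\,\mathrm d\tau\le C\eta N^{7/2}=CN^{-11/2}.\tag{15}$$
By (14) and (15), for large $k$ the pair $(p_\tau,\nabla_up_\tau)$ satisfies (11), with $N^{-5}/2$ on the right.

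**The domain.** Translate $K$ so that $o=0$. Let $J=d_0^{\lceil1/\varepsilon\rceil+1}$ and $d=Jd_0$, so that $J\ge\max(d^{1-\varepsilon},d_0^2)$.

The density (3) is a product over $J$ blocks of size $d_0$, and each factor is supported in $B(0,1/d_0)$. Its one-dimensional factors have the form $f^4$, where $f$ and its first two derivatives are bounded by $d^{O(1)}$. Each block therefore satisfies the hypotheses of Proposition 3.5 with $\Theta=d^{O(1)}$.

Choose $1/\delta=d^{O(1)}$ so that the bound in that proposition is at most $\alpha^2N^{-5}/2$, and set
$$\mathcal M=\big((1+\delta)K\big)^J .$$
Since $L\le d_0$ and $J$ is polynomial in $D$, Proposition 3.1 gives (a) and the two inclusions.

**Proof of (b).** Let $\gamma_t$ be the Ornstein–Uhlenbeck evolution of $\mathrm N(o,d^{-6}\mathrm{Id})$. Its score is affine. Dissipation of relative entropy gives
$$\mathcal L(\nabla\log\gamma_t)\le2\,\mathrm{KL}(p_0\|\gamma_0)\le-2\log\big(1-2de^{-d^2/8}\big)\le e^{-d}.$$

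**Proof of (c).** Dilate by $(1+\delta)^{-1}$. We obtain $J$ independent reflected Brownian motions in $K$, each started in $B(0,1/d_0)$, on a horizon of at least $3$.

The error $\mathcal L(s)$ is a sum over blocks. For each $k$, choose the block with the smallest contribution, and include all other blocks in $Y_\tau$. Taking a product with a probability density does not change the distances in (11). By Lemma E.1, this block contributes at least $2\log2-o(1)>1$. Hence $\mathcal L(s)\ge J\ge d^{1-\varepsilon}$.

**Proof of (d).** Describe each block as in Proposition 3.5, and put $T_0=3\lambda$. The metric is block diagonal, so the blocks are again independent.

After dividing time by $\lambda$, the error is measured in the norm $|\cdot|_a$, and $|\cdot|_a^2\ge(1+\delta)^{-1}|\cdot|^2$ on $K$. Passing to units of $\alpha$ multiplies the bound of Proposition 3.5 by at most $\alpha^{-2}$. So the pair $(\mathbb 1_K\tilde p_\tau,\mathbb 1_K\nabla_u\tilde p_\tau)$ satisfies (11). As in (c), every block contributes at least $(2\log2-o(1))/(1+\delta)>1$. ∎

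### E.3 Proof of Corollary 3.7

Let $s'$ agree with $s$, except that its components in the first block are zero. By entropy dissipation in that block,
$$\mathcal L(s')\le\mathcal L(s)+O(d_0\log d),$$
while $\mathcal L(s)\ge J\ge d_0^2$.

Under $s'$, the first block of the backward process follows the forward dynamics, so it stays uniform. It therefore ends in $B(0,1/d_0)$ with probability at most $d_0^{-d_0}$. Under $p_0$, this event has probability one. ∎

### E.4 Proof of Theorem 3.8

Take a 3-SAT formula in $k$ variables. For a literal $l$ on the $i$-th variable, put $l(\xi)=\pm\xi_i$ according to its sign. Consider the network of depth three
$$F(\xi)=\Big(1-\sum_{\text{clauses }\mathcal C}\Big(1-\sum_{l\in\mathcal C}l(\xi)_+\Big)_+\Big)_+ .$$
If the formula is unsatisfiable, then $F\equiv0$. If it is satisfiable, then $F(\xi)=1$ whenever the signs of $\xi$ form a satisfying assignment and all $|\xi_i|\ge1$. For a standard Gaussian $\xi$, this has probability at least $7^{-k}$.

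Let $P$ be the maximum of $10k$, $S_0$ and the number of units. Build $K$ from Lemma 3.2 and Proposition 3.1, with $\alpha=\epsilon^3$ and $S=P/\alpha$. Except with probability $2e^{-P}$, the output coordinate $u$ at time $t_*$ satisfies $|u/\alpha-F(\xi)|<1/2$. Therefore
$$\mathbb P(u\ge\alpha/2)\ \begin{cases}\le2e^{-P}&\text{if the formula is unsatisfiable,}\\ \ge7^{-k}-2e^{-P}\ge e^3\cdot2e^{-P}&\text{if it is satisfiable.}\end{cases}$$

Take $\mathcal M=K^J$ with $J=d_0^{\lceil1/\varepsilon\rceil}$, and let $E$ be the part of $\mathsf Q^J$ where $u\ge\alpha/2$ in every block. The two cases are then separated by a factor $e^{3J}$, and $J\ge d^{1-\varepsilon}$. An approximation within a factor $\exp(d^{1-\varepsilon})$ therefore decides satisfiability. The construction takes polynomial time. ∎
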